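# Training Selectivity Models from Samples Too Small to Label Their Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Supervised selectivity models are trained on labeled queries, and labeling a query of selectivity $\tau$ takes about $1/\tau$ random rows. We show that a whole model can need far fewer rows than one label. Suppose selectivities are floored at $\tau$, and a model class of dimension $D$ contains a model of bounded mean q-error. Then $O(\sqrt{D/\tau}+DS)$ random rows and queries suffice for bounded q-error at any fixed percentile. Here $S$ measures the overlap between queries. It equals 1 for row-seeded workloads with equality, IN and randomly offset range filters. For learners that access the data by random sampling, both terms are necessary while $DS$ is below a constant multiple of $1/\tau$. The first moment is an exact threshold. For fixed $D$ and $S$, the optimal number of rows is $\Theta(\tau^{-1/2})$ if some model in the class has a bounded $p$-th moment of q-error with $p\ge1$, and $\Theta(1/(\tau\log(1/\tau)))$ if this is known only for some $p<1$. Finally, on the row-seeded workloads above, $O(D)$ unlabeled queries suffice if a good model in the class also predicts small values for empty queries.

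## 1. INTRODUCTION

A query optimizer needs selectivity estimates that are fast and correct up to a modest factor. Small regression models can supply them [6, 14], but their training labels are expensive. This cost is a principal objection to the supervised approach [10].

### 1.1 The cost of labels

Dutt, Wang, Narasayya and Chaudhuri [5] made construction cost the object of study. They seed training queries at random rows, add queries until a percentile q-error target is met, and label each query from a growing row sample. Their algorithms are within constant factors of two benchmarks: the number of examples the model needs, and the number of rows each label needs.

Both benchmarks presuppose that every label should be accurate. A query of selectivity $\tau$ then needs on the order of $1/\tau$ rows, and $1/\tau$ typically grows exponentially with the number of filters. Indeed, [5] attributes its missed accuracy targets to labels that a 100,000-row join sample could not resolve.

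We ask how many rows the *model* needs, when labels may be arbitrarily poor or absent.

### 1.2 Contributions

**A square-root law.** A sample of $n$ rows and $n$ queries of selectivity $\tau$ contains about $n^2\tau$ pairs in which the row satisfies the query. We show that about $D$ such pairs are enough for a class of dimension $D$, provided it contains a model of bounded mean q-error. The required budget is $O(\sqrt{D/\tau}+DS)$, where $S$ is the overlap of the workload (Theorem 3). When the first term dominates and $D\ll1/\tau$, almost every such query matches no sampled row. Both terms are necessary in the ranges given in Theorem 6. With an extra $\log^2(1/\tau)$ factor on the second term, ordinary regression with the Gamma loss already gives bounded geometric mean q-error (Theorem 2).

**Optimal accuracy.** If the best model has mean q-error $q$, we obtain q-error $O(q\beta^{-3/2})$ on all but a $\beta$ fraction of queries. Improving this by more than a constant factor requires $\Omega(1/(\tau\log(1/\tau)))$ rows, for $q\ge10$, $\beta\le 1/6$ and $D\ge1/\beta$ (Theorem 7).

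**A threshold at the first moment.** If the best model is known to be good only at a percentile, or only in a moment of order $p<1$, the square-root saving disappears. For fixed $D$ and $S$, the optimal budget is then $\Theta(1/(\tau\log(1/\tau)))$ (Theorems 5 and 7). The price of training is therefore set by the few queries that a percentile criterion ignores.

**Training without labels.** For a broad family of seeded generators, the probability of generating a query is a known multiple of its selectivity. If a good model in the class is also small on empty queries, then $O(D)$ unlabeled queries suffice, however small the selectivities are (Theorem 4).

**Organization.** Section 2 collects known tools, and Section 3 states the problem and the main theorem. Sections 4 and 5 give the algorithms, and Section 6 gives the lower bounds. Section 7 discusses related work, and Section 8 concludes.

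## 2. BACKGROUND

Throughout, $C$ denotes an absolute constant that may change from line to line. We use the following published results.

**Fact 1** ([21], Theorems 2.6.4 and 2.14.1). *Let $\mathcal G$ be a family of sets of VC-dimension at most $V\ge1$. Let $(Q_i,Z_i)$ be i.i.d. copies of $(Q,Z)$, with $Z$ real. Then*
$$\mathbb E\sup_{G\in\mathcal G}\Big|\frac1m\sum_{i=1}^m Z_i\mathbf 1[Q_i\in G]-\mathbb E\,Z\mathbf 1[Q\in G]\Big|\le C\sqrt{V\,\mathbb EZ^2/m}.$$

Unions and intersections of $k$ sets from $\mathcal G$ have VC-dimension $O(kV\log 2k)$ [2].

**Fact 2** (stable committees; [12], Theorem 1). *Suppose $n$ voters each rank a finite set of candidates, with ties allowed. For every $k$ there is a committee of at most $k$ candidates such that no candidate is strictly preferred to all committee members by $32n/k$ or more voters.*

**Fact 3** (Jackson, Markov and Bernstein; see [4]).

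- *An even, $2\pi$-periodic, $L$-Lipschitz function is uniformly within $CL/k$ of a cosine polynomial of degree $k$.*
- *A polynomial $P$ of degree at most $k$ satisfies $\max_I|P'|\le(2k^2/|I|)\max_I|P|$ on every interval $I$.*
- *If such a polynomial has $|P|\le2$ on $[0,1]$, then $|P|\le2(3+2\sqrt2)^k$ on the complex unit disk. In particular, its coefficients are at most $2\cdot6^k$ in absolute value.*

## 3. PROBLEM DESCRIPTION

### 3.1 Notation

A *relation*, which may be a base table or a join result, is a probability distribution $\mu$ on a finite set of rows. Queries come from a finite family, and each query $Q$ is identified with the rows it selects. Its selectivity is $\sigma(Q)=\mu(Q)$. A *workload* $W$ is a distribution on queries.

Fix a floor $\tau\in(0,1/4]$ and put $\ell=\ln(1/\tau)$. A *model* is a positive function $f$ on queries. Define
$$a(Q)=\sigma(Q)+\tau,\qquad \operatorname{err}_f(Q)=\max\{f(Q)/a(Q),\,a(Q)/f(Q)\}.$$
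The floor plays the role of the small-count cutoff in [5]. When $\sigma(Q)\ge\tau$, $\operatorname{err}_f(Q)$ is within a factor 2 of the usual q-error. We call $f$ *$(K,\beta)$-accurate* if $W(\operatorname{err}_f>K)\le\beta$. Its *mean q-error* is $\mathbb E_W\operatorname{err}_f$.

**Model classes.** A class $F$ contains the positive constants and is closed under positive scaling. Its *dimension* $D$ is the pseudo-dimension of $\{f/g:f,g\in F\}$. Thus, for a fixed positive function $u$, each of the families $\{f<u\}$, $\{f>u\}$ and $\{f<g\}$ has VC-dimension at most $D$.

If $\ln f$ is affine in $r$ features, then $D\le r+1$. If $\ln f$ is an ensemble of trees with $L$ leaves in total over $r$ features, as in [5], the usual counting of sign patterns gives $D=O(L\log(2Lr))$.

**Overlap.** Put
$$s(x)=\mathbb E_W\frac{\mathbf 1[x\in Q]}{a(Q)},\qquad S=\max\{1,\mathbb E_\mu s^2\}.$$
For independent $Q,Q'\sim W$ we have $\mathbb E_\mu s^2=\mathbb E[\mu(Q\cap Q')/(a(Q)a(Q'))]$. Also $\mathbb E_\mu s\le1$.

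### 3.2 Seeded workloads

A seeded workload draws a row $x\sim\mu$ and builds a random query containing it [5]. We call the generator *balanced* if
$$\Pr[Q\mid x]=\nu(Q)\mathbf 1[x\in Q]$$
for weights $\nu$ that do not depend on the data. The following generators are balanced:

- equality with the seed's value;
- an IN list containing the seed's category and a given number of uniformly random other categories;
- a range of given width, placed at a uniformly random offset around the seed on a discrete axis, with overhang allowed;
- conjunctions of these on different attributes, and data-independent mixtures.

**Lemma 1.** *For every relation, a balanced generator has $S=1$. Suppose instead that $d$ attributes get ranges centered at the seed, with widths independent of it, and that the other filters are balanced. Then $S\le2^d$.*

PROOF. In the balanced case $W=\nu\sigma$, so $s(x)\le\sum_{Q\ni x}\nu(Q)=1$.

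In the centered case, condition on the widths. Let $B(x)$ be the box centered at $x$, and let $R$ denote the balanced filter. Since $x\in B(x')$ exactly when $x'\in B(x)$,
$$s(x)\le\sum_{R\ni x}\nu(R)\sum_{x'\in B(x)\cap R}\frac{\mu(x')}{\mu(B(x')\cap R)}.$$
As in Stone's lemma [19], cover $B(x)$ by its $2^d$ orthants. An orthant containing $x'$ lies inside $B(x')$, so each orthant contributes at most 1 to the inner sum. Hence $s\le2^d$, and $\mathbb E_\mu s^2\le2^d\,\mathbb E_\mu s\le 2^d$. ∎

### 3.3 Problem statement

A learner with *budget* $n$ makes at most $n$ independent draws, each a row from $\mu$ or a query from $W$. It has no other access to the data. For seeded workloads, the budget is the total number of sampled rows, seeds included. The learner knows $F$ and the numerical parameters, and it may output any model.

**Theorem 1.** *Fix $p>0$, $\beta\in(0,1/4]$, $D,S\ge1$, and a sufficiently large $K\ge K_0(p,\beta)$. Consider all instances with dimension at most $D$ and overlap at most $S$ in which some $f\in F$ has $\mathbb E_W\operatorname{err}_f^p\le2$. As $\tau\to0$, the least budget that yields a $(K,\beta)$-accurate model with probability $0.9$ on every such instance is*
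$$\Theta\big(\tau^{-1/2}\big)\ \text{ if }p\ge1,\qquad\qquad \Theta\Big(\frac1{\tau\log(1/\tau)}\Big)\ \text{ if }p<1.$$

The proof is assembled in Section 6.3.

## 4. EFFICIENT MODEL CONSTRUCTION

### 4.1 Sharing one small sample

Draw rows $x_1,\dots,x_n$ and queries $Q_1,\dots,Q_n$. Define
$$\hat a(Q)=\tau+\frac{\#\{j:x_j\in Q\}}n,\qquad z_i=\frac{\hat a(Q_i)}{a(Q_i)},\qquad \widehat W(G)=\frac1n\sum_i z_i\mathbf 1[Q_i\in G].$$
The labels $\hat a(Q_i)$ are unbiased. They are also dependent, and most of them may equal $\tau$. The next lemma shows that they are nevertheless accurate in aggregate.

**Lemma 2.** *Let $\mathcal G$ have VC-dimension at most $V\ge 1$, and suppose that all its sets lie in $\{a\ge\theta\}$. Then*
$$\mathbb E\sup_{G\in\mathcal G}|\widehat W(G)-W(G)|\le C\sqrt V\Big(\sqrt{S/n}+\frac1{n\sqrt\theta}\Big).$$

PROOF. Let $W'(G)=\mathbb E_W[(\hat a/a)\mathbf 1_G]$, which depends only on the rows. Given the rows, apply Fact 1 with $Z=(\hat a/a)\mathbf 1[a\ge\theta]$. For each query, $\mathbb E(\hat a/a)^2\le1+1/(na)$. Jensen's inequality over the rows therefore gives
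$$\mathbb E\sup_G|\widehat W(G)-W'(G)|\le C\sqrt{\frac Vn\Big(1+\frac1{n\theta}\Big)}.$$

Next put $s_G(x)=\mathbb E_W[\mathbf 1[Q\in G]\mathbf 1[x\in Q]/a(Q)]$. Then
$$W'(G)-W(G)=\frac1n\sum_j s_G(x_j)-\mathbb E_\mu s_G.$$
Attach to each $x_j$ an auxiliary query $Q_j'$, equal to $Q$ with probability $W(Q)\mathbf 1[x_j\in Q]/(a(Q)s(x_j))$. If $s(x_j)=0$, choose it arbitrarily. Then
$$s_G(x_j)=\mathbb E\big[s(x_j)\mathbf 1[Q_j'\in G]\mid x_j\big].$$
Jensen's inequality, followed by Fact 1 with $Z_j=s(x_j)$, gives $\mathbb E\sup_G|W'(G)-W(G)|\le C\sqrt{VS/n}$. Add the two bounds. ∎

### 4.2 Regression with the Gamma loss

Taking logarithms of the labels, as in [5, 6], destroys their unbiasedness. We use the Gamma loss [16], which is linear in the label.

> **Algorithm 1** *GammaTrain*
>
> 1. Draw $n$ rows and $n$ queries, and compute the labels $\hat a(Q_i)$.
> 2. Find $f\in F$ that minimizes $\widehat L(f)=\frac1n\sum_i\big[\hat a(Q_i)/f(Q_i)+\ln f(Q_i)\big]$ to within $\xi$.
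> 3. Return $\bar f$, the model $f$ clipped to $[\tau,2]$.

Let $\phi(r)=r-1-\ln r$. Define $\bar\phi(r)=\phi(r)$ for $r\le2$, and $\bar\phi(r)=\phi(2)+\ln(r/2)$ for $r>2$. The function $\bar\phi$ vanishes only at 1, and $|\ln r|\le\bar\phi(r)+1$.

**Theorem 2.** *For every relation, workload and class,*
$$\mathbb E\big[\mathbb E_W\bar\phi(a/\bar f)\big]\le\inf_{g\in F}\mathbb E_W\phi(a/g)+\xi+C\Big(\frac{\sqrt{D/\tau}}n+\ell\sqrt{\frac{DS}n}\Big).$$
*In particular, suppose some $f^*\in F$ has mean q-error at most $q$. If $\xi\le1/2$ and $n\ge C(\sqrt{D/\tau}+DS\ell^2)$, then $\mathbb E[\mathbb E_W\ln\operatorname{err}_{\bar f}]\le2\ln q+2$.*

PROOF. Each term of $\widehat L$ is unimodal in $f(Q_i)$, with its minimum at $\hat a(Q_i)\in[\tau,2]$. So clipping does not increase $\widehat L$.

Put $r=a/\bar f\in[\tau/2,2/\tau]$ and $r_i=r(Q_i)$. Let $\chi(t)=\bar\phi(t)+1+\ln t$, with $\chi(0)=0$. Then $\chi(t)\le t$ and $\chi'(t)=\min\{1,2/t\}$. Hence
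$$\frac1n\sum_i z_ir_i\ge\frac1n\sum_i z_i\chi(r_i)=\int_0^{2/\tau}\chi'(t)\,\widehat W(r>t)\,dt .$$
For fixed $t$, as $f$ ranges over $F$, the sets $\{r>t\}$ have VC-dimension at most $D$. They lie in $\{a\ge\tau\max(1,t)\}$. Moreover,
$$\int_0^{2/\tau}\chi'(t)\,dt=O(\ell),\qquad\int_0^\infty\frac{\chi'(t)}{\sqrt{\max(1,t)}}\,dt=O(1).$$
By Lemma 2, replacing $\widehat W$ by $W$ changes the integral by at most $C(\ell\sqrt{DS/n}+\sqrt{D/\tau}/n)$ in expectation, uniformly over $f$.

Likewise, write $\ln r=\ln(\tau/2)+\int_{\tau/2}^{2/\tau}\mathbf 1[r>t]\,dt/t$. By Fact 1, $\frac1n\sum_i\ln r_i$ is uniformly within $C\ell\sqrt{D/n}$ of $\mathbb E_W\ln r$ in expectation.

Up to these two errors, for any fixed $g\in F$,
$$\mathbb E_W\bar\phi(r)\le\frac1n\sum_i(z_ir_i-1-\ln r_i)=\widehat L(\bar f)-\frac1n\sum_i(1+\ln a(Q_i))\le\widehat L(g)+\xi-\frac1n\sum_i(1+\ln a(Q_i)).$$
The right side has expectation $\mathbb E_W\phi(a/g)+\xi$. This proves the first claim.

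For the second claim, take $g=qf^*$. By Jensen's inequality,
$$\mathbb E_W\phi(a/g)=\tfrac1q\mathbb E_W[a/f^*]-1+\ln q+\mathbb E_W\ln(f^*/a)\le2\ln q.\qquad∎$$

When $F$ contains $a$, the infimum is zero. The q-error then tends to 1 in probability as $\xi$ and the sampling term tend to 0.

### 4.3 Optimal percentile accuracy

A bound on the geometric mean gives only a weak percentile bound. To do better, observe that the sample can estimate mean *under*estimation through
$$\widehat A(f)=\frac1n\sum_i\frac{\hat a(Q_i)}{f(Q_i)}.$$
We control overestimation without measuring it. Among the models with $\widehat A=1$, we choose a few whose pointwise minimum no other such model can substantially undercut on many queries.

> **Algorithm 2** *MinCommittee*
>
> Inputs: $\beta\in(0,1/2]$ and a bound $AB$. Set $k=\lceil128/\beta\rceil$ and $t=4(k+1)/\beta$.
>
> 1. Draw $n$ rows and $n$ queries. The candidates are the models $f\in F$ with $\widehat A(f)=1$.
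> 2. Query $Q_i$ ranks the candidates by $\lceil\log_2\min\{f(Q_i),2\}\rceil$, preferring smaller values.
> 3. Choose a committee $f_1,\dots,f_k$ as in Fact 2, and set $h=\min\{2,f_1,\dots,f_k\}$.
> 4. Return $h\sqrt{t/(40AB)}$.

Every candidate has $f(Q_i)\ge\tau/n$, so there are finitely many rank vectors. Fact 2 is applied to one representative of each.

**Theorem 3.** *Suppose some $f^*\in F$ satisfies $\mathbb E_W[a/f^*]\le A$ and $W(f^*>Ba)\le\alpha$. Let*
$$n\ge C\beta^{-4}\big(\sqrt{D/\tau}+DS\big).$$
*With probability $0.9$, MinCommittee returns a $(C\sqrt{AB}/\beta,\ \alpha+\beta)$-accurate model. In particular, if some model in $F$ has mean q-error at most $q$, a budget of this order yields a $(Cq\beta^{-3/2},\beta)$-accurate model.*

PROOF. Consider the sets $\{2g<h\}$ and $\{a>th\}$, over all choices of $g,f_1,\dots,f_k\in F$. Both families have VC-dimension $O(kD\log k)$. By Fact 1, Lemma 2 and Markov's inequality, the following hold together with probability $0.95$:

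- the empirical frequency of each set in the first family is within $\beta/4$ of its $W$-mass;
- $|\widehat W-W|\le\beta/4$ on the second family.

Also $\mathbb E\widehat A(f^*)\le A$, so $\widehat A(f^*)\le20A$ with probability $0.95$. Assume all these events.

*Underestimation.* Since $1/h\le1/2+\sum_j1/f_j$ and $\hat a\le2$, we have $\widehat A(h)\le k+1$. On $\{a>th\}$ we have $\hat a/a\le\hat a/(th)$. Thus $\widehat W(a>th)\le(k+1)/t=\beta/4$, and so $W(a>th)\le\beta/2$.

*Overestimation.* The model $g=\widehat A(f^*)f^*$ is a candidate. By Fact 2, all but a $\beta/4$ fraction of the training queries rank some committee member at least as well as $g$. On these queries $h\le2g$. Hence $W(h>2g)\le\beta/2$.

Therefore, outside a set of mass $\alpha+\beta$,
$$a/t\le h\le2g\le40Af^*\le40AB\,a.$$
The rescaled model has q-error at most $\sqrt{40ABt}=O(\sqrt{AB}/\beta)$ there.

For the last claim, use $\beta/2$ in place of $\beta$. By Markov's inequality we may take $A=q$, $B=2q/\beta$ and $\alpha=\beta/2$. ∎

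### 4.4 Training without labels

For a balanced generator, $W=\nu\sigma$. Write $\nu(f)=\sum_Q\nu(Q)f(Q)$, which does not depend on the data. Then
$$\nu(f)=\mathbb E_W[f/\sigma]+\sum_{Q:\,\sigma(Q)=0}\nu(Q)f(Q).\tag{1}$$
So mean *over*estimation can be bounded without any labels, and Algorithm 2 has a mirror image. In this subsection only, there is no floor and $a=\sigma$.

**Theorem 4.** *Let the generator be balanced, with $\nu$ known, and let $\beta\le 1/2$. Suppose some $f^*\in F$ satisfies $\nu(f^*)\le B$ and $W(\sigma>Af^*)\le\alpha$. Then $C\beta^{-4}D$ unlabeled queries suffice to produce a $(C\sqrt{AB}/\beta,\ \alpha+\beta)$-accurate model with probability $0.9$.*

PROOF. The candidates are the models with $\nu(f)=1$. Let $f_0$ be the constant candidate. Query $Q_i$ ranks candidates by $\lfloor\log_2\max\{f(Q_i),f_0\}\rfloor$, preferring larger values. There are finitely many rank vectors because $f(Q_i)\le1/\nu(Q_i)$.

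Choose a committee of size $k=\lceil128/\beta\rceil$ as in Fact 2, and set $h=\max\{f_0,\dots,f_k\}$. By Facts 1 and 2, as before, with probability $0.9$ every candidate $g$ has $W(2h<g)\le\beta/2$. Take $g=f^*/\nu(f^*)$. Then $h\ge\sigma/(2AB)$ outside mass $\alpha+\beta/2$.

By (1), $\mathbb E_W[h/\sigma]\le\nu(h)\le k+1$. Hence $h\le2(k+1)\sigma/\beta$ outside mass $\beta/2$. Rescaling $h$ to center this interval gives q-error at most $\sqrt{4AB(k+1)/\beta}$. ∎

By (1), the hypothesis follows from bounded mean q-error when no query of positive weight $\nu$ is empty. Otherwise it is an additional requirement on $f^*$.

### 4.5 Practical considerations

Our bounds count sampled rows and queries. For filters that form boxes over a fixed number $d$ of attributes, a range tree computes all $n$ labels in $O(n\log^dn)$ time. For arbitrary predicates, direct labeling takes $n^2$ evaluations, and we claim a saving only in rows.

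GammaTrain is a convex program for log-linear models. For tree ensembles, Theorem 2 charges the optimization error $\xi$ additively and does not assert that boosting makes it small. We do not claim polynomial running time for the committee algorithms or for the algorithm of the next section. Constants are not optimized, and we report no experiments.

## 5. MODELS WITH ONLY A PERCENTILE GUARANTEE

We now assume nothing about the tail of the best model's error. Polynomial approximation, in the manner of [13, 23], still saves a logarithmic factor over accurate labeling.

**Theorem 5.** *Fix $\varepsilon\in(0,1)$. Let $\tau$ be sufficiently small in terms of $\varepsilon$, and suppose $D^2S\le\tau^{-1/2}$. For every $K\ge1$, a learner with budget $C\varepsilon^{-4}/(\tau\ell)$ outputs, with probability $0.9$, a model $f^\circ$ with*
$$W(\operatorname{err}_{f^\circ}>e^{2\varepsilon}K)\le\inf_{g\in F}W(\operatorname{err}_g>K)+3\varepsilon.$$

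PROOF. *A smoothed loss.* For $f\in F$, let $f^\circ$ be $f$ clipped to $[\tau,2]$ and rounded down to the grid $\{\tau e^{j\varepsilon}:j\ge0\}$. There are $O(\ell/\varepsilon)$ grid values $v$ in this range. For each $v$, the sets $\{f^\circ=v\}$ have VC-dimension $O(D)$.

Let $\psi_v(u)$ equal $\varepsilon^{-1}\big(|\ln((u+\tau)/v)|-\ln K-\varepsilon\big)$, clipped to $[0,1]$. Put $\Psi(f)=\mathbb E_W\psi_{f^\circ(Q)}(\sigma(Q))$. Then
$$W(\operatorname{err}_{f^\circ}>e^{2\varepsilon}K)\le\Psi(f)\le W(\operatorname{err}_f>K).$$
It suffices to estimate $\Psi$ uniformly over $F$ to within $\varepsilon+o(1)$ and then minimize the estimate.

*Polynomials.* Set
$$n=\frac M{\tau\ell},\qquad y=20\ell,\qquad R=\frac yn,\qquad k=\lfloor\ell/50\rfloor,\qquad M=C\varepsilon^{-4}.$$
The map $\theta\mapsto\psi_v(R\sin^2(\theta/2))$ has Lipschitz constant at most $\sqrt{R/\tau}/(2\varepsilon)$, and $R/\tau=20\ell^2/M$. By Fact 3, there is a polynomial $P_v(x)=\sum_{j\le k}c_{v,j}x^j$ within $\varepsilon$ of $\psi_v(Rx)$ on $[0,1]$. Its coefficients satisfy $|c_{v,j}|\le2\cdot6^k$.

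*The estimator.* Draw $m=\lceil D\tau^{-1/5}\rceil$ queries, and two independent row samples of Poisson size with mean $n$. The total is at most $4n$ with probability $1-o(1)$. Let $N'(Q)$ and $N(Q)$ be the two counts of query $Q$.

Call $Q$ *light* if $N'(Q)\le y/2$, and *heavy* otherwise. With $(N)_j$ denoting the falling factorial, set
$$\hat\psi_v(Q)=\begin{cases}\sum_jc_{v,j}\,(N(Q))_j/y^j&\text{if $Q$ is light},\\ \psi_v(N(Q)/n)&\text{if $Q$ is heavy}.\end{cases}$$
Estimate $\Psi(f)$ by $\frac1m\sum_i\hat\psi_{f^\circ(Q_i)}(Q_i)$.

By Fact 1, summed over $v$, the same average with the exact values $\psi_{f^\circ(Q_i)}(\sigma(Q_i))$ is uniformly within $o(1)$ of $\Psi$ in probability. We compare the two averages. By Chernoff bounds, except with probability $m\tau=o(1)$, every light training query has $n\sigma\le y$ and every heavy one has $n\sigma\ge y/4$.

*Heavy queries.* For all $v$ at once, the error is at most $\min\{1,\varepsilon^{-1}|\ln(N/(n\sigma))|\}$. Its expectation is $o(1)$ when $n\sigma\ge y/4$.

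*Light queries.* The bias is at most $\varepsilon$, because $\mathbb E(N)_j/y^j=(\sigma/R)^j$. For $N$ Poisson with mean $\lambda\le y$,
$$\mathbb E(N)_j^2\le\lambda^j(\lambda+j)^j\le(2y^2)^j.$$
So $\hat\psi_v$ has second moment at most $49\cdot81^k=O(\tau^{-1/10})$.

It remains to remove the dependence between counts. Among the training queries with $\sigma\le R$, delete from each count the rows that lie in two or more of these queries. Replace the deleted contributions by independent Poisson variables with the same means. The new counts are independent given the queries, and they have the correct marginals. They differ from the true counts with probability at most
$$2n\sum_{i\ne j}\mathbb E\big[\mu(Q_i\cap Q_j)\mathbf 1[\sigma(Q_i),\sigma(Q_j)\le R]\big]\le2nm^2(R+\tau)^2S=O_\varepsilon(\ell^3\tau^{1/10}).$$

Condition on the first row sample. For each $v$, apply Fact 1 to the new counts, with
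$$Z=\big(\hat\psi_v-P_v(\sigma/R)\big)\mathbf 1[Q\text{ is light},\ \sigma\le R].$$
This variable has mean zero given $Q$. Summing over $v$, the expected uniform noise is $O\big((\ell/\varepsilon)\sqrt{D\tau^{-1/10}/m}\big)=o(1)$. ∎

## 6. LOWER BOUNDS

The lower bounds use seeded workloads in which a query carries the same information as its seed. A learner with budget $n$ therefore sees $n$ independent rows. All workload queries in the hard instances have $\sigma\ge\tau$. Real weights can be approximated by rational ones to obtain tables with duplicate rows.

The *equality workload* has one attribute and asks for the seed's value, so $S=1$. We split the domain into blocks and let $F$ be the models that are constant on each block. Its dimension is the number of blocks.

### 6.1 The square-root law is optimal

**Theorem 6.** *Let $K\ge1$ and $L=\lceil4K^2\rceil$. Consider learners that output a $(K,1/4)$-accurate model with probability $0.9$.*

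*(a) Suppose $D\le1/(L\tau)$. On equality workloads, with a class of dimension $D$ containing a model of mean q-error 1, the budget must exceed $\frac1{30}\sqrt{D/(L\tau)}$.*

*(b) Suppose $L^2\le2^d\le1/(2D\tau)$. On workloads with $d$ centered ranges, so that $S\le2^d$, and with a class of dimension $D$ containing a model of mean q-error at most 2, the budget must exceed $D2^d/(20L)$.*

PROOF. Such a learner has q-error above $K$ on a fresh test query with probability at most $0.1+0.25=0.35$.

(a) Let $u=\lfloor1/(DL\tau)\rfloor$. Take $D$ blocks, each with $Lu$ values and mass $1/D$. An independent fair coin makes each block uniform either on all its values or on a random subset of $u$ values. In the first case $a\le3\tau$, and in the second $a\ge(L+1)\tau$. No estimate is within a factor $K$ of both.

Regard the test value as draw $n+1$. Condition on the blocks of all draws and on everything outside the test block. Suppose $N$ draws, including the test value, fall in that block. For either outcome of its coin, conditional on having no repetition, they form a uniformly random tuple of distinct values. So the two laws are at total variation distance at most $\binom N2/u$.

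Since $N-1$ is binomial with parameters $n$ and $1/D$,
$$\mathbb E\tbinom N2/u\le(n^2/D+2n)L\tau<0.1$$
for $n\le\frac1{30}\sqrt{D/(L\tau)}$. The learner then errs with probability at least $0.45$.

(b) Use $d$ numerical attributes with ranges of half-width 1, and one categorical attribute with $D$ values and an equality filter. Models are constant on each category.

Each category contains the $2^d$ corners $\{\pm1\}^d$, with weight 1 each, and one special row of weight $L$. A fair coin puts the special row at the origin or at $(3,\dots,3)$. The total weight is $Z=D(2^d+L)\le1/\tau$.

A corner query has selectivity $(L+1)/Z$ or $1/Z$, according to the coin. The corresponding values of $a$ differ by a factor of at least $(L+2)/2>K^2$. Consider the model that is exact on corner queries. The special queries contribute at most $\max\{1,L^2/2^d\}=1$ to its mean q-error, which is therefore at most 2.

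The test query is a corner query with probability at least $4/5$. If $n\le D2^d/(20L)$, the special row of its category is drawn with probability at most $1/20$. When that row is not drawn, the observations are independent of the coin. The learner errs with probability at least $0.8\cdot0.95\cdot0.5>0.35$. ∎

### 6.2 Small samples reveal only the mean

A *profile* is a finitely supported probability distribution on $[1,\infty)$. It will describe the selectivity of a random query, in units of about $\tau$. We first show that two profiles with the same mean can be made to agree in many moments, at negligible cost in the first moment.

**Lemma 3.** *Let $\pi_0,\pi_1$ be profiles on $[1,\Lambda]$ with equal means. Let $0<\eta\le1$ and $H=144\Lambda^2/\eta$. For every $k\ge1$, there are finitely supported nonnegative measures $\rho_0,\rho_1$ on $I=[1,Hk^2]$ such that $\int\lambda\,d\rho_i\le\eta$, and such that $\pi_0+\rho_0$ and $\pi_1+\rho_1$ have equal moments of orders $0,\dots,k$.*

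PROOF. Let $P$ have degree at most $k$, with $|P(\lambda)|\le\lambda$ on $I$. Write $P(\lambda)=P(1)+(\lambda-1)P_1(\lambda)$. Then $|P_1|\le3$ on $[2,Hk^2]$.

Let $M=\max_I|P_1|$. Markov's polynomial inequality gives $|P_1'|\le4M/H$. Hence $M\le3+4M/H$, so $M\le6$. It follows that $|P_1'|\le24/H$ and $|P_1''|\le96/H^2$. On $[1,\Lambda]$ we obtain
$$|P''|=|2P_1'+(\lambda-1)P_1''|\le144/H.$$
The measure $\pi_0-\pi_1$ annihilates affine functions. By Taylor's theorem,
$$\Big|\int P\,d(\pi_0-\pi_1)\Big|\le144\Lambda^2/H=\eta.$$

Give the polynomials of degree at most $k$ the norm $\max_I|P(\lambda)|/\lambda$. The dual unit ball is the convex hull of the functionals $P\mapsto\pm P(\lambda)/\lambda$. So, on these polynomials, $\pi_0-\pi_1$ agrees with a finite sum $\sum_jc_j\delta_{\lambda_j}/\lambda_j$ with $\sum_j|c_j|\le\eta$. Take $\rho_1$ and $\rho_0$ to be the positive and negative parts of this sum. ∎

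**Random relations.** Fix profiles $\pi_0,\pi_1$ with equal means, a number of blocks $b$, and $\eta\le0.1$. Apply Lemma 3 with $k=\lceil2\ell\rceil$. Put $\tilde\pi_i=\pi_i+\rho_i$, and let $\kappa\in[1,1.1]$ be the common mass of these two measures.

Each block has $U=\lfloor1/(b\tau)\rfloor$ values. In a block of type $i$, each value independently gets weight $w=\lambda$ with probability $\tilde\pi_i(\lambda)/(2\lambda)$, and weight 0 with the remaining probability. The relation is $\mu=w/Z$, where $Z$ is the total weight. We use two random relations:

- in $T_0$, all blocks have type 0;
- in $T_1$, a uniformly random block $J$ has type 1, and the others have type 0.

The weights are $O(\ell^2)$, so Chebyshev's inequality gives the following with probability $1-o(1)$. First, $\tau Z=\kappa/2+o(1)$, and hence
$$w\tau\le a\le4w\tau\quad\text{on every workload query}.\tag{2}$$
Second, for any given function $g$ bounded by a power of $\ell$ on the possible weights, and each block of type $i$,
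$$\mathbb E_W[g(w)\mathbf 1_{\text{block}}]=\frac1{b\kappa}\int g\,d\tilde\pi_i+o(1).\tag{3}$$
The constant $v/Z+\tau$, which we call the *model at level $v$*, has q-error at most $\max\{w/v,v/w\}$ on a value of weight $w$.

**Lemma 4.** *Let $\lambda_0$ and $\lambda_1$ differ by a factor greater than $4K^2$. Suppose $\pi_0(\lambda_0)\ge3\beta$ and $\pi_1(\lambda_1)\ge3\beta b$. There is $c>0$, independent of $\tau$, such that for small $\tau$ no learner with budget $n=c/(\tau\ell)$ is $(K,\beta)$-accurate with probability $0.9-o(1)$ on both $T_0$ and $T_1$.*

PROOF. Give the learner counts $N_x$ that, given the weights, are independent Poisson variables with means $3n\tau w_x$. With probability $1-o(1)$ they total at least $n$. Listing the counted rows in random order then simulates $n$ draws from $\mu$.

For small $c$, every Poisson mean $Y=3n\tau w_x$ is at most $k/(4e)$. The two types have equal moments of $Y$ through order $k$. Expand
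$$\Pr[N_x=i]=\sum_{j\ge i}(-1)^{j-i}\binom ji\frac{\mathbb EY^j}{j!}.$$
The two laws of $N_x$ are thus at $\ell_1$-distance at most
$$\sum_{j>k}\frac{(k/(2e))^j}{j!}\le2^{-k}.$$
Since $U2^{-k}=o(1)$, the count vectors under $T_0$, and under $T_1$ given any $J$, are at total variation distance $o(1)$.

Set the threshold $4K\tau\min\{\lambda_0,\lambda_1\}$. Call an estimate *high* if it exceeds the threshold, and *low* otherwise. By (2), a high estimate has q-error above $K$ at the smaller of the two weights, and a low estimate has q-error above $K$ at the larger.

Let $\theta_j$ be the fraction of values in block $j$ whose estimates lie on the side of $\lambda_0$. Let $\bar\theta$ be the average of the $\theta_j$. The total variation bound gives
$$\mathbb E_{T_1}\theta_J=\mathbb E_{T_0}\bar\theta+o(1).\tag{4}$$

Given $J$, the counts and the learner's randomness, the weights remain independent. With probability $1-o(1)$, all but $O(n)=o(U)$ values have count zero. Because $n\tau\to0$, such a value has weight $\lambda_0$ or $\lambda_1$ with its prior probability times $1+o(1)$. By Chebyshev's inequality, the workload mass with q-error above $K$ is, with probability $1-o(1)$, at least
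$$(1-\bar\theta)\frac{\pi_0(\lambda_0)}\kappa-o(1)\ \text{ under }T_0,\qquad\theta_J\frac{\pi_1(\lambda_1)}{b\kappa}-o(1)\ \text{ under }T_1.$$
Success therefore forces $\bar\theta\ge0.63$ under $T_0$ and $\theta_J\le0.37$ under $T_1$. Then $\mathbb E_{T_0}\bar\theta\ge0.56$ and $\mathbb E_{T_1}\theta_J\le0.44$, which contradicts (4). ∎

**Theorem 7.** *In each of the following cases, for fixed parameters and $\tau\to0$, success with probability $0.9$ on equality workloads requires budget $\Omega(1/(\tau\ell))$.*

*(a) The target is $(K,1/4)$-accuracy, for any $K\ge 1$. The class has dimension 1. It contains a model that is exact on a $1-\gamma$ fraction of the workload and has $\mathbb E_W\operatorname{err}^p\le1+\gamma$. Here $p\in(0,1)$ and $\gamma\in(0,1/2]$ are arbitrary.*

*(b) The target is $(K,\beta)$-accuracy, with $\beta\le1/6$ and $1\le K\le q\beta^{-3/2}/240$. The class has dimension $\lfloor1/(6\beta)\rfloor$. It contains a model of mean q-error at most $q$, where $q\ge10$.*

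PROOF. In each case we check the hypotheses of Lemma 4, and show that the promised model exists with probability $1-o(1)$.

(a) Take $b=1$, $L=5K^2$ and $\eta=\gamma/(3L)$. Let
$$\pi_1=\delta_L,\qquad\pi_0=(1-\gamma')\delta_1+\gamma'\delta_\Lambda,\qquad\gamma'=\frac{L-1}{\Lambda-1}.$$
Both means equal $L$. Since $p<1$, we can choose $\Lambda$ so large that $\gamma'\Lambda^p\le\gamma/3$. Lemma 4 applies with $\lambda_0=1$, $\lambda_1=L$ and $\beta=1/4$.

Use the model at level 1 for $T_0$, and at level $L$ for $T_1$. Its q-error is at most $Lw$, so $\rho_i$ contributes at most $L\eta=\gamma/3$ to the $p$-th moment. By (3), that moment is at most $1+2\gamma/3+o(1)$. The model is inexact on mass at most $\gamma'+\eta+o(1)<\gamma$.

(b) Take $b=\lfloor1/(6\beta)\rfloor\ge1/(12\beta)$, $M=q^2b^2/16$ and $\eta=\min\{0.1,1/M\}$. Let
$$\pi_0=3\beta\,\delta_{M/(6\beta)}+(1-3\beta)\,\delta_{M/(2-6\beta)},\qquad\pi_1=\tfrac12\delta_1+\tfrac12\delta_{2M-1}.$$
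Both means equal $M$. Put $\lambda_0=M/(6\beta)$ and $\lambda_1=1$. Then
$$\lambda_0/\lambda_1\ge q^2/(13824\beta^3)>4K^2,$$
and the two mass conditions of Lemma 4 hold.

Use level $M$ on blocks of type 0, and level $\sqrt M$ on the block of type 1. The mean q-error is at most 3 under $\pi_0$ and at most $2\sqrt M$ under $\pi_1$. The measures $\rho_i$ add at most $M\eta\le1$. By (3), the overall mean q-error is at most
$$4+2\sqrt M/b+o(1)=4+q/2+o(1)<q.\qquad∎$$

Part (b) shows that the accuracy in Theorem 3 is optimal up to a constant factor, for every budget from order $\tau^{-1/2}$ up to $o(1/(\tau\ell))$.

Part (a) also limits validation, which [5] uses to decide when to stop training. Take $\gamma=0.01$. By (2), the fixed model $L\tau$ has q-error at most 4 on 99% of the queries of $T_1$, and above $K$ on 99% of the queries of $T_0$. The proof of Lemma 4 shows that these relations are indistinguishable with budget $c/(\tau\ell)$. Without a tail assumption, checking a model's percentile error therefore takes $\Omega(1/(\tau\ell))$ rows.

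### 6.3 Proof of Theorem 1

If $p\ge1$, the promised model has mean q-error at most 2. Theorem 3 gives the upper bound, and Theorem 6(a) gives the lower bound.

If $p<1$, Markov's inequality shows that the promised model is $((4/\beta)^{1/p},\beta/2)$-accurate. Theorem 5 with $\varepsilon=\beta/6$ gives the upper bound, and Theorem 7(a) gives the lower bound. ∎

## 7. RELATED WORK

The closest work is that of Dutt et al. [5], which supplies the problem, the seeded workloads and the percentile criterion. Li et al. [15] bound the q-error of a uniform sample on an individual query. Our algorithms work at sample sizes where no such per-query guarantee is available.

Hu et al. [11] prove that selectivity functions are learnable under additive loss, and Wu et al. [22] study generalization beyond the training distribution. Shen et al. [18] give online regret bounds. These works take labeled queries as input. Zeighami and Shahabi [24] give necessary conditions for error guarantees of learned database operations. We know of no earlier bounds on the number of rows needed to train a model for q-error from sparse labels.

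Several of our techniques come from distribution testing. Square-root sample sizes from collisions go back to Goldreich and Ron [8]. Valiant and Valiant [20] established $n/\log n$ sample complexity for entropy and support size. The polynomial estimators and the Poisson moment-matching argument in Sections 5 and 6.2 follow Jiao et al. [13] and Wu and Yang [23]. Acharya et al. [1] found a related discontinuity for Rényi entropy, at integer orders. Eden et al. [7] use a given predictor of frequencies to estimate support size. These papers estimate a scalar property of a distribution. Here the output is a predictor that competes with an arbitrary class, on queries that may overlap.

Regression on noisy unbiased labels is familiar from nested simulation [3], where each scenario has its own simulation. Lemma 2 handles one row sample shared by all queries. Reading selectivity as a density ratio, as in Section 4.4, is in the spirit of noise-contrastive estimation [9]. The committee theorem is due to Jiang et al. [12], and Neoh et al. [17] apply committee selection to ensembles with pairwise feedback. We use committees to control the direction of error that the sample does not measure.

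## 8. CONCLUSION

Accurate labels are not a prerequisite for an accurate selectivity model. For fixed dimension and overlap, a bound on the best model's mean q-error lowers the optimal number of sampled rows to order $\tau^{-1/2}$. A bound on any lower moment leaves it at order $1/(\tau\log(1/\tau))$.

Two questions remain open. The first is whether the percentile guarantee of MinCommittee can be achieved in polynomial time for log-linear models. The second is how much indexes or conditional sampling can lower these costs.

## 9. REFERENCES

[1] J. Acharya, A. Orlitsky, A. T. Suresh, and H. Tyagi. Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inf. Theory*, 63(1), 2017.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36(4), 1989.

[3] M. Broadie, Y. Du, and C. C. Moallemi. Risk estimation via regression. *Operations Research*, 63(5), 2015.

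[4] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[5] A. Dutt, C. Wang, V. Narasayya, and S. Chaudhuri. Efficiently approximating selectivity functions using low overhead regression models. *PVLDB*, 13(11):2215–2228, 2020.

[6] A. Dutt, C. Wang, A. Nazi, S. Kandula, V. Narasayya, and S. Chaudhuri. Selectivity estimation for range predicates using lightweight models. *PVLDB*, 12(9):1044–1057, 2019.

[7] T. Eden, P. Indyk, S. Narayanan, R. Rubinfeld, S. Silwal, and T. Wagner. Learning-based support estimation in sublinear time. In *ICLR*, 2021.

[8] O. Goldreich and D. Ron. On testing expansion in bounded-degree graphs. ECCC TR00-020, 2000.

[9] M. Gutmann and A. Hyvärinen. Noise-contrastive estimation: A new estimation principle for unnormalized statistical models. In *AISTATS*, 2010.

[10] B. Hilprecht, A. Schmidt, M. Kulessa, A. Molina, K. Kersting, and C. Binnig. DeepDB: Learn from data, not from queries! *PVLDB*, 13(7):992–1005, 2020.

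[11] X. Hu, Y. Liu, H. Xiu, P. K. Agarwal, D. Panigrahi, S. Roy, and J. Yang. Selectivity functions of range queries are learnable. In *SIGMOD*, 2022.

[12] Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. In *STOC*, 2020.

[13] J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 61(5), 2015.

[14] A. Kipf, T. Kipf, B. Radke, V. Leis, P. Boncz, and A. Kemper. Learned cardinalities: Estimating correlated joins with deep learning. In *CIDR*, 2019.

[15] B. Li, Y. Lu, C. Wang, and S. Kandula. Q-error bounds of random uniform sampling for cardinality estimation. Technical Report MSR-TR-2021-29, 2021.

[16] P. McCullagh and J. A. Nelder. *Generalized Linear Models*, second edition. Chapman and Hall, 1989.

[17] T. Y. Neoh, N. Teh, J. Q. Chooi, P. W. Goldberg, and M. Tambe. Efficient ensemble selection from binary and pairwise feedback. arXiv:2605.09588, 2026.

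[18] F. Shen, D. Panigrahi, and S. Roy. Selectivity estimation for linear queries via online learning. arXiv:2607.02895, 2026.

[19] C. J. Stone. Consistent nonparametric regression. *Ann. Statist.*, 5(4), 1977.

[20] G. Valiant and P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*, 2011.

[21] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[22] P. Wu, H. Xu, R. Marcus, and Z. G. Ives. A practical theory of generalization in selectivity learning. *PVLDB*, 18, 2025.

[23] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 62(6), 2016.

[24] S. Zeighami and C. Shahabi. Towards establishing guaranteed error for learned database operations. In *ICLR*, 2024.
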